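# A SHORT PROOF OF STRONG CONVERGENCE FOR THE REGULARIZED PROJECTED REFLECTED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Maingé's strong convergence theorem for the projected reflected gradient method with a viscosity term and varying step-sizes. The setting is a solvable variational inequality in a Hilbert space, with a monotone and Lipschitz continuous mapping. The proof consists of one energy inequality, read along one set of indices. It needs no preliminary proof that the iterates are bounded, no recursion lemma and no distinction of cases. We keep Maingé's step-size conditions and the assumption that the viscosity parameters tend to zero and are not summable. His bound on the ratio of consecutive viscosity parameters is removed, and the endpoint $\delta=1$ of the extrapolation parameter is allowed.

**Key Words and Phrases:** Variational inequality, monotone operator, reflected gradient method, viscosity method, strong convergence.

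**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $(H,\langle\cdot,\cdot\rangle,|\cdot|)$, and let $P_C$ be the metric projection onto $C$. We study the problem

$$\text{find } u\in C \text{ such that } \langle Au,v-u\rangle\ge 0\quad\forall v\in C. \tag{1.1}$$

We assume throughout that its solution set $S$ is nonempty and that, for some $L>0$, the mapping $A:H\to H$ satisfies

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad |Ax-Ay|\le L|x-y|\qquad\forall x,y\in H. \tag{1.2}$$

The methods of Korpelevich [5] and Tseng [13] for (1.1) evaluate $A$ twice per iteration. Malitsky [9] showed that one evaluation and one projection suffice: the iterates

$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big),\qquad 0<\lambda<(\sqrt2-1)/L, \tag{1.3}$$

converge weakly to a solution. Weak convergence with varying step-sizes was studied in [9], by Maingé and Gobinddass [8], and recently, for a filtered variant, by Shehu [12]. Maingé [7, Theorem 2.1] obtained convergence in norm by adding a viscosity term in the manner of Halpern [2] and Moudafi [10]. That theorem is the subject of this paper.

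The only proof of it that we know is the one in [7], which goes through twelve lemmas. It derives an energy estimate and proves boundedness by a first extraction of indices. It then converts the estimate into a recursion $S_{n+1}\le(1-\gamma_n)S_n-P_n-\gamma_nR_n$ and analyzes the recursion by further extractions. A lemma of Saejung and Yotkaew [11] shortens the last stage of such arguments; see Izuchukwu, Reich, Shehu and Taiwo [3] for the related forward-reflected-backward method. The proof in [3] still has a boundedness stage followed by a recursion stage.

We dispense with both stages. For any nonnegative sequence $(E_n)$ and positive non-summable $(\alpha_n)$, there is an infinite set of indices along which $E_n$ decreases by at most $o(\alpha_n)$, and outside which it decreases. We divide the energy inequality by $\alpha_n$ and read it along this set. There it gives boundedness, optimality of weak cluster points and convergence in norm. The remaining indices need no analysis, since the energy decreases at each of them. We also put the previous viscosity displacement into the energy, which makes it unnecessary to compare $\alpha_{n-1}$ with $\alpha_n$.

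Several ingredients are borrowed. Without its viscosity terms, our energy inequality is that of Malitsky [9, Lemma 3.1 and proof of Theorem 4.4], adapted to the step-sizes of [7, 8]. Going back to the last index of a set is the device of Maingé [6, Lemma 3.1], and Cabot [1] uses a similar one. Our Lemma 4.1 can be viewed as merging the two selections made in [7, Lemma 4.8], without the recursion and the boundedness assumed there. Kohlenbach and Powell [4] have noted that boundedness is dispensable in a related lemma on real sequences. Our contribution is the reduction of the whole convergence proof to this single selection, together with the weaker hypotheses that result.

## 2. The algorithm and its convergence results

### 2.1. The regularized reflected gradient method

The following is Algorithm 2.1 of [7], without its condition (C3) that $\sup_n\alpha_{n-1}/\alpha_n<\infty$.

**Algorithm 2.1.**

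**(Step 0)** Fix $\delta\in(0,1]$, $\lambda_{-1}>0$ and $x_{-1},x_0\in C$. Choose $Q$ and $(\alpha_n)$ as follows:

(C1) $Q:C\to C$ is Lipschitz continuous with constant $\rho\in[0,1)$;

(C2) $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**(Step 1)** For $n=0,1,\dots$, given a step-size $\lambda_n>0$, put $\theta_n=\lambda_n/(\delta\lambda_{n-1})$ and

$$y_n=x_n+\theta_n(x_n-x_{n-1}), \tag{2.1a}$$

$$x_{n+1}=P_C\big(\alpha_nQx_n+(1-\alpha_n)x_n-\lambda_nAy_n\big). \tag{2.1b}$$

We write $F=I-Q$ and $\kappa=\sqrt2-1$.

### 2.2. Step-size conditions and main results

The limit of the iterates will be the unique solution (see Section 3.1) of the problem

$$\text{find } x_*\in S\text{ such that }\langle Fx_*,v-x_*\rangle\ge0\quad\forall v\in S. \tag{2.2}$$

#### 2.2.1. General step-sizes

Fix $\epsilon\in(0,1)$, $y_{-1}\in H$ and $\lambda_{-2}>0$. The conditions of [7] are that, for all $n\ge0$,

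$$\lambda_n|Ay_n-Ay_{n-1}|\le\epsilon\delta\kappa\,|y_n-y_{n-1}|, \tag{2.3a}$$

$$\lambda_n\le\lambda_{n-1}\Big(\delta+\frac{\lambda_{n-1}}{\lambda_{n-2}}\Big)^{1/2}, \tag{2.3b}$$

$$\bar\mu\le\lambda_n\le\bar\nu\quad\text{for some constants }\bar\mu,\bar\nu>0. \tag{2.3c}$$

**Theorem 2.1.** *Assume (1.2), $S\ne\emptyset$, (C1), (C2) and (2.3), with $\delta\in(0,1]$ and $\epsilon\in(0,1)$. Then the sequence $(x_n)$ of Algorithm 2.1 converges in norm to the solution $x_*$ of (2.2).*

Theorem 2.1 of [7] is the special case in which $\delta<1$ and (C3) holds. The proof is given in Section 5.1.

#### 2.2.2. Two particular rules

**A) Prescribed step-sizes.** Choose $(\lambda_n)$ satisfying (2.3b) and (2.3c) with $\bar\nu<\delta\kappa/L$. A constant step-size $\lambda<\kappa/L$ with $\delta=1$ is allowed, and gives the viscosity version of (1.3).

**B) The line search of [7].** Fix $\gamma,\epsilon\in(0,1)$, $\bar\nu>0$, $y_{-1}\in H$ and $\lambda_{-2},\lambda_{-1}\in(0,\bar\nu]$. Let $\lambda_n$ be the first of the trial values

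$$\gamma^i\lambda_{n-1}\big(\delta+\lambda_{n-1}/\lambda_{n-2}\big)^{1/2},\qquad i=0,1,\dots,$$

that is at most $\bar\nu$ and satisfies (2.3a), with $y_n$ computed from that trial value.

**Lemma 2.1.** *Under (1.2), the search in rule B terminates at each step, and $\inf_n\lambda_n>0$.*

This is [7, Lemmas 2.1 and 2.2]. It is not used for Theorem 2.1. We give a short proof in Section 5.2.

**Theorem 2.2.** *Assume (1.2), $S\ne\emptyset$, (C1), (C2) and $\delta\in(0,1]$. With rule A or rule B, the sequence $(x_n)$ of Algorithm 2.1 converges in norm to $x_*$.*

*Proof.* Under rule A, (2.3a) holds with $\epsilon=\bar\nu L/(\delta\kappa)$. Under rule B, (2.3) holds by construction and by Lemma 2.1. Apply Theorem 2.1. □

## 3. Preliminaries and the energy estimate

### 3.1. Preliminaries

The projection onto $C$ is nonexpansive and is characterized by $P_Cz\in C$ and

$$\langle P_Cz-z,\,v-P_Cz\rangle\ge0\quad\forall v\in C. \tag{3.1}$$

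We also use Minty's description of the solution set:

$$S=\{z\in C:\ \langle Av,v-z\rangle\ge0\ \ \forall v\in C\}. \tag{3.2}$$

The inclusion "$\subset$" follows from monotonicity. For the converse, replace $v$ by $z+t(v-z)$, divide by $t$ and let $t\downarrow0$.

By (3.2), $S$ is closed and convex. Hence $P_S\circ Q$ is a strict contraction of $S$. By (3.1) applied to $S$, its unique fixed point $x_*$ is the unique solution of (2.2).

Finally, (C1) shows that $F$ is $(1-\rho)$-strongly monotone and $2$-Lipschitz continuous. Thus, for $x\in C$,

$$\langle Fx,x-x_*\rangle\ge(1-\rho)|x-x_*|^2+\langle Fx_*,x-x_*\rangle,\qquad |Fx|^2\le2|Fx_*|^2+8|x-x_*|^2. \tag{3.3}$$

### 3.2. An estimate on the iterates

We work under the assumptions of Theorem 2.1. Put $e_n=\alpha_nFx_n$, so that $x_{n+1}=P_C(x_n-e_n-\lambda_nAy_n)$. By (3.1),

$$p_n:=Ay_n+\frac{x_{n+1}-x_n+e_n}{\lambda_n}\quad\text{satisfies}\quad\langle p_n,v-x_{n+1}\rangle\ge0\quad\forall v\in C. \tag{3.4}$$

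We abbreviate

$$r_n=|x_n-x_*|,\qquad a_n=|y_n-x_n|,\qquad b_n=|x_{n+1}-y_n|,\qquad g_n=\langle Ax_*,x_n-x_*\rangle.$$

Note that $|x_{n+1}-x_n|\le a_n+b_n$, and that $g_n\ge0$ because $x_*\in S$ and $x_n\in C$. With $R=\bar\nu/\bar\mu\ge1$, $\sigma=\delta(1-\epsilon)/2$ and $M=4R^2/\sigma$, define the energy

$$E_n=r_n^2+\epsilon\delta\kappa\,b_{n-1}^2+2\lambda_n\theta_n\,g_{n-1}+M|e_{n-1}|^2\ \ge\ r_n^2\qquad(n\ge1). \tag{3.5}$$

**Lemma 3.1.** *For every $n\ge1$,*

$$\sigma(a_n^2+b_n^2)+2\langle e_n,x_n-x_*\rangle\le E_n-E_{n+1}+2M|e_n|^2. \tag{3.6}$$

*Proof.* The three numbers

$$\langle p_n,x_*-x_{n+1}\rangle,\qquad\langle p_{n-1},x_{n+1}-y_n\rangle,\qquad\langle Ay_n-Ax_*,y_n-x_*\rangle$$

are nonnegative. For the first this is (3.4). For the second it is (3.4) at index $n-1$, since $x_{n+1}-y_n=(x_{n+1}-x_n)+\theta_n(x_{n-1}-x_n)$. For the third it is monotonicity.

Add them, multiply by $2\lambda_n$, and use $\frac{\lambda_n}{\lambda_{n-1}}(x_n-x_{n-1})=\delta(y_n-x_n)$. This gives $0\le T_1+T_2+T_3+T_4$, where

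$$\begin{aligned}
T_1&=2\langle x_{n+1}-x_n,x_*-x_{n+1}\rangle+2\delta\langle y_n-x_n,x_{n+1}-y_n\rangle,\\
T_2&=2\lambda_n\langle Ay_n-Ay_{n-1},y_n-x_{n+1}\rangle,\\
T_3&=-2\lambda_n\langle Ax_*,y_n-x_*\rangle,\\
T_4&=2\langle e_n,x_*-x_{n+1}\rangle+2\tfrac{\lambda_n}{\lambda_{n-1}}\langle e_{n-1},x_{n+1}-y_n\rangle.
\end{aligned}$$

The identity $2\langle v,w\rangle=|v+w|^2-|v|^2-|w|^2$ and $\delta\le1$ yield

$$T_1=r_n^2-r_{n+1}^2-(1-\delta)|x_{n+1}-x_n|^2-\delta(a_n^2+b_n^2)\le r_n^2-r_{n+1}^2-\delta(a_n^2+b_n^2).$$

By (2.3a), the bound $|y_n-y_{n-1}|\le a_n+b_{n-1}$ and the identity $\kappa^2+\kappa=1-\kappa$,

$$\begin{aligned}
T_2\le2\epsilon\delta\kappa(a_n+b_{n-1})b_n&\le\epsilon\delta\big(a_n^2+\kappa^2b_n^2+\kappa b_{n-1}^2+\kappa b_n^2\big)\\
&=\epsilon\delta(a_n^2+b_n^2)+\epsilon\delta\kappa(b_{n-1}^2-b_n^2).
\end{aligned}$$

Squaring (2.3b) at index $n+1$ gives $\lambda_{n+1}\theta_{n+1}\le\lambda_n(1+\theta_n)$. Since $g_n\ge0$,

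$$T_3=2\lambda_n\theta_ng_{n-1}-2\lambda_n(1+\theta_n)g_n\le2\lambda_n\theta_ng_{n-1}-2\lambda_{n+1}\theta_{n+1}g_n.$$

Lastly, by (2.3c) and Young's inequality,

$$\begin{aligned}
T_4+2\langle e_n,x_n-x_*\rangle&\le2|e_n|(a_n+b_n)+2R|e_{n-1}|b_n\\
&\le\tfrac\sigma4(a_n+b_n)^2+\tfrac4\sigma|e_n|^2+\tfrac\sigma2b_n^2+\tfrac{2R^2}{\sigma}|e_{n-1}|^2\\
&\le\sigma(a_n^2+b_n^2)+M|e_n|^2+M|e_{n-1}|^2.
\end{aligned}$$

Adding the four bounds and using $\delta-\epsilon\delta=2\sigma$ gives (3.6). □

## 4. The choice of indices

The next lemma assumes no relation between the two sequences, and no upper bound on $(E_n)$.

**Lemma 4.1.** *Let $E_n\ge0$ and $\alpha_n>0$ for $n\ge1$, with $\sum_n\alpha_n=\infty$. Put*

$$t_n=\max\{E_n-E_{n+1},0\}/\alpha_n.$$

*There is an infinite set $K$ of indices such that:*

(a) *$t_n\to0$ along $K$;*

(b) *if $E_{n+1}\to0$ as $n\to\infty$ in $K$, then the whole sequence $(E_n)$ tends to $0$.*

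*Proof.* If $t_n\ge c>0$ for all large $n$, then summing $E_n-E_{n+1}\ge c\alpha_n$ would give $E_n\to-\infty$. So $t_n\to0$ along some infinite set. Add to this set every $n$ with $t_n=0$, and call the result $K$. Then (a) holds, and $E_{n+1}<E_n$ for $n\notin K$.

For $n\ge\min K$, let $k(n)$ be the largest element of $K$ not exceeding $n$. Then $E_{n+1}\le E_{k(n)+1}$ and $k(n)\to\infty$, which proves (b). □

## 5. Proofs of Theorem 2.1 and Lemma 2.1

### 5.1. Proof of Theorem 2.1

Apply Lemma 4.1 to the energy (3.5). Since $r_n^2\le E_n$, it suffices to show that $E_{n+1}\to0$ along $K$. *From now on, all bounds and limits are taken for $n\in K$.*

Divide (3.6) by $\alpha_n$ and insert (3.3). As soon as $16M\alpha_n\le1-\rho$, we obtain

$$\sigma\,\frac{a_n^2+b_n^2}{\alpha_n}+(1-\rho)r_n^2+2\langle Fx_*,x_n-x_*\rangle\le t_n+4M\alpha_n|Fx_*|^2, \tag{5.1}$$

and the right side tends to $0$.

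The left side is at least $(1-\rho)r_n^2-2|Fx_*|r_n$, so $r_n$ is bounded. Then (5.1) gives $a_n^2+b_n^2=O(\alpha_n)$, and (3.3) gives $|e_n|=O(\alpha_n)$. Hence $a_n$, $b_n$, $e_n$ and $x_{n+1}-x_n$ tend to $0$, and so does

$$|p_n-Ax_{n+1}|\le Lb_n+(a_n+b_n+|e_n|)/\bar\mu.$$

For each $v\in C$, monotonicity and (3.4) now give

$$\langle Av,v-x_{n+1}\rangle\ge\langle Ax_{n+1},v-x_{n+1}\rangle\ge\langle Ax_{n+1}-p_n,v-x_{n+1}\rangle\longrightarrow0.$$

Since $C$ is weakly closed and $x_{n+1}-x_n\to0$, (3.2) shows that every weak cluster point of $(x_n)_{n\in K}$ lies in $S$. This sequence is bounded, so weak sequential compactness and (2.2) imply

$$\liminf\,\langle Fx_*,x_n-x_*\rangle\ge0.$$

Returning to (5.1), we conclude that $r_n\to0$. Therefore

$$E_{n+1}\le(r_n+a_n+b_n)^2+b_n^2+\frac{2\bar\nu^2}{\delta\bar\mu}\,|Ax_*|\,r_n+M|e_n|^2\longrightarrow0,$$

as required. □

### 5.2. Proof of Lemma 2.1

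By (1.2), every trial value not exceeding $c=\min\{\bar\nu,\epsilon\delta\kappa/L\}$ is accepted, so the search terminates. Put

$$w_n=\lambda_n^2/\lambda_{n-1}\quad(n\ge-1),\qquad m=\min\{\lambda_{-1},\,w_{-1},\,(\gamma c)^2/\bar\nu\}>0.$$

Let $n\ge0$. If the first trial value is accepted at step $n$, then $w_n=\delta\lambda_{n-1}+w_{n-1}\ge w_{n-1}$. Otherwise $\lambda_n/\gamma$ was rejected, so $\lambda_n>\gamma c$ and $w_n\ge(\gamma c)^2/\bar\nu$. By induction, $w_n\ge m$ and $\lambda_n=(w_n\lambda_{n-1})^{1/2}\ge m$ for all $n\ge0$. □

## References

[1] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., **15**(2005), 555-572.

[2] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[3] C. Izuchukwu, S. Reich, Y. Shehu, A. Taiwo, *Strong convergence of forward-reflected-backward splitting methods for solving monotone inclusions with applications to image restoration and optimal control*, arXiv:2208.06871.

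[4] U. Kohlenbach, T. Powell, *Rates of convergence for iterative solutions of equations involving set-valued accretive operators*, arXiv:1908.06734.

[5] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon, **12**(1976), 747-756.

[6] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[7] P.E. Maingé, *Strong convergence of projected reflected gradient methods for variational inequalities*, Fixed Point Theory, **19**(2018), no. 2, 659-680.

[8] P.E. Maingé, M.L. Gobinddass, *Convergence of one-step projected gradient methods for variational inequalities*, J. Optim. Theory Appl., **171**(2016), 146-168.

[9] Yu. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim., **25**(2015), no. 1, 502-520.

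[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[11] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[12] Y. Shehu, *A parameter-free adaptive reflected gradient method for monotone variational inequalities*, arXiv:2609.18355.

[13] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.
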